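# On the Speed Limit of Annealing in Deep Q-Networks with ε-Greedy Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the exploration probability of a Deep Q-Network (DQN) may decay. Suppose that $\varepsilon$ shrinks by a factor $\lambda$, and the weight of old replay data by a factor $\theta$, at each target update. Let $\gamma$ be the discount factor, and let the rarest state-action pair have frequency of order $\varepsilon^D$. For finite MDPs and inner loops trained to near-stationarity, we show that the critical value of $\max\{\lambda^D,\theta\}$ is $\gamma^2$. Above this value, DQN converges locally for every ReLU network that realizes the optimal Q-value function, with no curvature, width or completeness condition. Below it, DQN can lose the optimal policy infinitely often, even with infinite data, exact optimization and an arbitrarily accurate initialization. Linear approximation has no such limit. We also show that, with fresh data at each update, the radius within which the optimal policy is preserved has worst-case order exactly $\varepsilon^{D/2}$.

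## 1 Introduction

Q-learning estimates the optimal action-value function $Q^\star$ from sampled transitions. The DQN [1] represents this estimate by a neural network, which is repeatedly regressed on labels computed by a frozen target network. Its data come from an $\varepsilon$-greedy policy and are kept in a replay buffer. In practice, $\varepsilon$ is lowered during training.

Zhang et al. [2] analyze DQN near weights $W^\star$ that realize $Q^\star$. They conclude that a larger $\varepsilon$ widens the region of convergence, and they propose a schedule that decreases geometrically. Their argument needs $\rho>0$, where $\rho$ is the least eigenvalue of the Gram matrix of $\nabla_WQ(W^\star)$ under the *optimal* policy. However, $\rho>0$ means that greedy data alone identify the weights locally. Exploration is needed for local identification only when $\rho=0$, and in that case annealing removes information on which the network depends. We therefore ask:

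*How fast can exploration be withdrawn from a DQN that has almost learned $Q^\star$?*

The answer comes from a race. The squared error on frequently played actions can decay as slowly as $\gamma^{2t}$, while the rarest action has weight $\varepsilon_t^D$ in the loss. If this weight falls faster, a nonlinear network may accept a large error on the rare action in return for a tiny gain on the frequent ones. We prove that this is the only local obstruction to annealing.

**Table 1.** Representative results on exploration schedules.

| Work | Function class | Annealed quantity | Critical speed |
|---|---|---|---|
| Liu et al. [3] | ReLU networks | none | ✗ |
| Zhang et al. [2] | ReLU networks with $\rho>0$ | $\varepsilon$ | ✗ |
| van der Laan and Kallus [4] | convex classes | temperature | ✗ |
| This work | all ReLU networks | $\varepsilon$ and replay weights | ✓ |

**Contributions.** To our knowledge, no critical annealing speed has previously been identified for DQN.

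**1. Convergence up to the speed limit.** We prove local convergence, with finite samples and inexact inner loops, when $\max\{\lambda^D,\theta\}>\gamma^2$ (Theorem 1).

**2. Failure beyond the limit.** For every $\gamma$ and $D$, the constant $\gamma^2$ cannot be lowered (Theorem 3). One hidden ReLU neuron is enough for failure (Proposition 2), whereas linear approximation tolerates every speed (Proposition 1).

**3. The size of the safe region.** For general schedules, we prove matching bounds of order $\varepsilon_0^{D/2}$ on the admissible initial error (Theorems 2 and 3).

## 2 Related Works

**Q-learning with linear function approximation.** The contraction of policy evaluation in the on-policy norm is due to Tsitsiklis and Van Roy [5], and we use their computation. Meyn [6] proves boundedness of linear Q-learning under nearly greedy training. Realizable linear problems can have wrong limit points [7, 8], so a general convergence theorem has to be local.

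**Q-learning with non-linear function approximation.** The analyses in [3, 9] assume that the network approximates Bellman images and that each regression is solved globally. The local analyses in [2, 10] rely on a positive definite Hessian. Ostrovski et al. [11] observe empirically that networks extrapolate badly to rarely played actions. In their experiments on passive learners, the effect grows when $\varepsilon$ is smaller and disappears when only the linear layer is trained. Our negative results prove a related effect for an agent that collects its own data.

**Annealing.** For tabular methods, exploration may vanish provided that every pair is visited infinitely often [12]. Apart from [2], the closest work is that of van der Laan and Kallus [4]. They give sufficient cooling schedules for global convergence of soft fitted Q-iteration over convex classes. Their regression weights keep a fixed reference component, so coverage does not vanish as it does here.

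## 3 Problem Formulation: Notation, Background, and Algorithm

**The Markov decision process.** The state and action sets $\mathcal S,\mathcal A$ are finite, $|\mathcal A|\ge2$, and $\mathcal Z=\mathcal S\times\mathcal A$. A pair $z$ has reward $r(z)$ and transition law $P(\cdot|z)$, and $\gamma\in(0,1)$. The optimal values satisfy
$$Q^\star(z)=r(z)+\gamma\sum_sP(s|z)V^\star(s),\qquad V^\star(s)=\max_aQ^\star(s,a).$$
The $\varepsilon$-greedy version of a deterministic policy replaces its action by a uniform one with probability $\varepsilon$. We write $|\cdot|$ for the Euclidean norm. For a positive weight vector $v$, let $\|f\|_v^2=\sum_zv(z)f(z)^2$.

**The network model.** A *network* is a locally Lipschitz semi-algebraic map $W\in\mathbb R^n\mapsto Q(W)\in\mathbb R^{\mathcal Z}$. Semi-algebraic means that its graph is described by finitely many polynomial equations and inequalities. This covers the model of [2] and all dense, convolutional or residual networks with activation $\phi(x)=\max\{x,0\}$.

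Put $F(W)=Q(W)-Q^\star$, and let $\partial$ denote the Clarke subdifferential. Let $\mathcal J(W)$ be the set of matrices whose $z$-th row belongs to $\partial F_z(W)$ for every $z$.

### 3.1 The Deep Q-Network Algorithm

**Algorithm 1.** The inputs are $W_0$, a schedule $\varepsilon_t\in(0,1]$, a retention factor $\theta\in[0,1)$, batch sizes $N_t$ and tolerances $\tau_t$. For $t=0,1,\dots$:

1. Set $Q_t=Q(W_t)$ and $V_t(s)=\max_aQ_t(s,a)$. Let $\pi_t$ be greedy for $Q_t$.
2. Draw a batch $\mathcal D_t$ of $N_t$ independent transitions $(z,s')$ from the stationary law of the $\varepsilon_t$-greedy version of $\pi_t$.
3. Form the replay loss
$$L_t(W)=\sum_{k=0}^t\frac{\theta^{t-k}}{2N_k}\sum_{(z,s')\in\mathcal D_k}\big(Q(W;z)-r(z)-\gamma V_t(s')\big)^2 .$$
4. Train until reaching any $W_{t+1}$ such that
$$L_t(W_{t+1})\le L_t(W_t),\qquad(1+|W_{t+1}|)\operatorname{dist}\big(0,\partial L_t(W_{t+1})\big)\le\tau_t. \tag{1}$$

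We use $0^0=1$, so $\theta=0$ is the sampling model of [2]. That paper takes a prescribed number of gradient steps, while we use the stopping rule (1). Global minimization is not required. If $\tau_t>0$, subgradient flow always meets (1) in finite time (Appendix A).

## 4 Theoretical Results

### 4.1 Takeaways of the Theoretical Findings

**(T1) The critical ratio is $\gamma^{2/D}$ per target update.** Without old data, lowering exploration to $\varepsilon$ takes about $D\log(1/\varepsilon)/(2\log(1/\gamma))$ updates in the worst case. Even infinite batches do not shorten this time.

**(T2) Replay can replace exploration.** Every geometric decay ratio is admissible once $\theta>\gamma^2$. Equivalently, the mean lifetime $1/(1-\theta)$ of the data should exceed $1/(1-\gamma^2)$ updates, which is about half of the effective horizon.

**(T3) More exploration enlarges the safe region by a power law.** The exponent is $D/2$.

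### 4.2 Assumptions

**Assumption 1.** Some $W^\star$ satisfies $Q(W^\star)=Q^\star$.

**Assumption 2.** The uniform policy induces an irreducible chain. Each state has a unique optimal action $\pi^\star(s)$, and $\Delta>0$ denotes the smallest action gap of $Q^\star$.

Let $\mu^\varepsilon$ be the stationary law on $\mathcal Z$ of the $\varepsilon$-greedy version of $\pi^\star$. Each $\mu^\varepsilon(z)$ is a rational function of $\varepsilon$ that is positive and bounded on $(0,1]$. Hence
$$\mu^\varepsilon(z)=c_z\,\varepsilon^{d(z)}(1+O(\varepsilon)) \tag{2}$$
for some $c_z>0$ and an integer $d(z)\ge0$.

**Definition 1.** The *exploration depth* is $D=\max_zd(z)\ge1$. Thus $m(\varepsilon):=\min_z\mu^\varepsilon(z)$ is of order $\varepsilon^D$ on $(0,1]$.

For example, $D=1$ if the chain of $\pi^\star$ is irreducible. Larger values arise when some pair can be reached only through several non-optimal actions.

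**Assumption 3 (accuracy level $\sigma$).** Let $p_{\min}$ be the least positive transition probability, and let $q\in(0,1)$. For $\sigma\in(0,\frac12]$, we require
$$\tau_t\le\sigma^2\varepsilon_t^D,\qquad N_t\ge\frac{3\log\big(2|\mathcal Z||\mathcal S|(t+1)(t+2)/q\big)}{\sigma^2\,p_{\min}\,m(\varepsilon_t)}.$$
The value $\sigma=0$ denotes a *noiseless* run, in which batch averages are replaced by expectations and $\tau_t=0$.

### 4.3 Major Theoretical Results

As $\varepsilon_t\to0$, the regression norms degenerate, so a local estimate in any one norm is not enough. Our main tool is an estimate that holds for all weights at once.

**Definition 2.** Given $\eta,\Gamma>0$, a radius $r>0$ is *good* for a weight $v$ if every $W$ with $\|F(W)\|_v=r$ admits $u\in\mathbb R^n$ such that
$$|u|\le\Gamma(1+|W|),\qquad\|Ju-F(W)\|_v\le\eta r\quad\text{for all }J\in\mathcal J(W). \tag{3}$$
Otherwise $r$ is *bad*.

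At a good radius, the network can move its output almost directly toward $Q^\star$, as a linear model can.

**Lemma 1 (Bad radii occupy few scales).** *For every network and every $\eta>0$, there are $\Gamma,R>1$ such that, for every positive weight $v$, each interval $[r,Rr]$ contains a good radius.*

**Theorem 1 (Convergence within the speed limit).** *Suppose Assumptions 1–3 hold, $\varepsilon_t=\varepsilon_0\lambda^t$ with $\lambda\in(0,1)$, and*
$$\max\{\lambda^D,\theta\}>\gamma^2 .$$
*If $\theta>0$, suppose also that $\varepsilon_0<1-\gamma^2$. There are $\delta,\sigma_0,C>0$ and a sequence $\zeta_t\to0$, independent of $\sigma$ and $q$, with the following property. If $\|Q_0-Q^\star\|_\infty\le\delta$ and $\sigma\le\sigma_0$, then with probability at least $1-q$,*
$$\pi_t=\pi^\star\quad\text{and}\quad\|Q_t-Q^\star\|_\infty\le\zeta_t+C\sigma\qquad\text{for all }t.$$
*If $\theta\notin\{\lambda,\dots,\lambda^D\}$, then $\zeta_t$ decays geometrically.*

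**Remark 1 (Estimation error).** The term $C\sigma$ scales as the inverse square root of the number of samples of the rarest pair in a batch, up to a logarithm. Noiseless runs converge to $Q^\star$.

**Theorem 2 (General schedules and the region of convergence).** *Suppose Assumptions 1–3 hold, $\theta=0$, and $\lambda\in(\gamma^{2/D},1)$. There are $\bar\varepsilon,\delta,\sigma_0,c,C>0$ and $\kappa<1$, depending only on the MDP, the network and $\lambda$, with the following property. Let the schedule take values in $(0,\bar\varepsilon]$ and satisfy $\varepsilon_{t+1}\ge\lambda\varepsilon_t$. If $\sigma\le\sigma_0$ and*
$$\|Q_0-Q^\star\|_\infty\le\delta\,\varepsilon_0^{D/2},$$
*then with probability at least $1-q$,*
$$\pi_t=\pi^\star\quad\text{and}\quad\|Q_t-Q^\star\|_\infty\le C(\kappa^t+\varepsilon_t^{c}+\sigma)\qquad\text{for all }t.$$

The next theorem shows that both results are sharp. It applies to every inner solver that returns a stationary point, including global minimization.

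**Theorem 3 (Failure beyond the speed limit).** *Fix $D\ge1$ and $0<\gamma_1<\gamma<1$. There are an MDP with $D+1$ states, two actions and exploration depth $D$, a network, and $c>0$ with the following properties. Assumptions 1 and 2 hold, and the network is polynomial with injective Jacobian near $W^\star$. Consider any noiseless run started near $W^\star$, with first coordinate exceeding that of $W^\star$ by some $x_0>0$.*

1. *Let $\theta=0$, with any schedule. Whenever $\varepsilon_t^D\le c\,x_0^2\gamma_1^{2t}$, at least one of $\pi_t,\pi_{t+1}$ is not optimal.*
2. *If $\varepsilon_t=\varepsilon_0\lambda^t$ and $\max\{\lambda^D,\theta\}<\gamma_1^2$, then $\pi_t\ne\pi^\star$ for infinitely many $t$. In particular, $Q_t\not\to Q^\star$.*

**Remark 2 (Matching bounds).** Since $\gamma_1$ can be arbitrarily close to $\gamma$, part 2 matches Theorem 1. Part 1 at $t=0$ shows that an initial error of order $\varepsilon_0^{D/2}$ can destroy the optimal policy in one update, which matches Theorem 2. For $\theta=0$ and $\lambda^D<\gamma_1^2$, asymptotically at least half of the policies are not optimal.

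**Remark 3 (The ratio proposed in [2]).** The geometric part of the schedule in [2] has ratio $\gamma+c_\varepsilon(1-\gamma)$, with $0<c_\varepsilon\le(1-\gamma)^2$. This ratio respects the limit when $D\le2$. It violates the limit when $D\ge3$ and $\gamma$ is close to one. There is no contradiction, because $\rho=0$ in Theorem 3.

**Proposition 1 (Linear models have no speed limit).** *Suppose Assumptions 1 and 2 hold, $Q(W)$ is linear in $W$, and $\theta=\sigma=0$. There are $\bar\varepsilon,\delta,C>0$ and $\kappa<1$ such that, for every schedule in $(0,\bar\varepsilon]$, the condition $\|Q_0-Q^\star\|_\infty\le\delta$ implies $\|Q_t-Q^\star\|_\infty\le C\kappa^t$.*

### 4.4 The Roadmap of Proofs, Comparison with Existing Works, and Limitations

We normalize the replay weights so that the smallest equals one. The resulting norm dominates the supremum norm, and therefore controls the greedy policy. Asymptotically, a Bellman update contracts this norm by $\gamma$, while renormalization expands it by at most $\max\{\lambda^D,\theta\}^{-1/2}$. This gives the threshold, provided that the regression loses only a factor close to one.

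The usual bound for projection onto a non-convex class loses a factor of two, and it does not apply to stationary points. At a good radius, testing stationarity against the direction $u$ in (3) removes both defects. By Lemma 1, each interval of bad radii either collapses to zero along the schedule or stays away from zero. The error contracts in the gap between these two groups.

For one fixed weight and $r\to0$, the approximation in (3) is a form of Whitney's condition that secants approach tangent spaces [13]. Following a definable curve of worst points across level sets is an idea of Kurdyka [14]. Lemma 1 adds uniformity over weights, radii and unbounded parameters.

The results are local and concern finite MDPs. The constants in Theorems 1 and 2 are not explicit. The negative results are worst-case statements, and their examples have constant $V^\star$.

## 5 An Exactly Solvable Example

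In place of simulations, we show that the effect occurs in an ordinary network with all weights trained. Take three one-hot states, one hidden neuron and two output heads:
$$Q(W;s,i)=\alpha_i\,\phi(w_s)+b_i,\qquad i=1,2.$$
For $p\in(0,\frac13)$, both actions have the transition matrix $M$ below. Its eigenvectors $\psi,\chi$ have eigenvalues $1-p$ and $1-3p$:
$$M=\begin{pmatrix}1-p&p&0\\p&1-2p&p\\0&p&1-p\end{pmatrix},\qquad\psi=\frac{(1,0,-1)}{\sqrt2},\qquad\chi=\frac{(-1,2,-1)}{\sqrt6}.$$
For $a\in(0,\pi/6)$, let $\xi=\psi\cos a+\chi\sin a$, and note that $\max\xi<(\cos a)/\sqrt2$. The rewards are $r(s,1)=0$ and $r(s,2)=\xi(s)-c$, where $c>\max\xi$. Then $D=1$, and $Q^\star=r$ is realized by $w=\xi+1$, $\alpha=(0,1)$, $b=(0,-c-1)$.

**Proposition 2 (One neuron suffices).** *Let $\varepsilon_t=\varepsilon_0\lambda^t$ with $\max\{\lambda,\theta\}<\gamma^2$. Choose $p,a$ so small that $(\gamma(1-3p)\cos a)^2>\max\{\lambda,\theta\}$. Start a noiseless run from the weights above, with $\alpha_1$ replaced by any sufficiently small positive number, and minimize each loss globally.*

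1. *If $c>1$, then $Q_t(\cdot,2)-Q_t(\cdot,1)$ converges to the wrong limit $\psi\cos a-c$.*
2. *If $c<(\cos a)/\sqrt2$, then some $\pi_t$ is not optimal.*

The hidden feature turns toward an eigenvector of $M$ in order to fit a vanishing error. Alignment of value-based features with such eigenvectors was studied by Lyle et al. [15].

## 6 Conclusions and Discussions

A well-initialized DQN keeps its optimal policy if the replay weight of the rarest action decays at a ratio above $\gamma^2$, and no smaller threshold works for all networks. Either continued exploration or retained data can supply this weight. We leave open the boundary case $\max\{\lambda^D,\theta\}=\gamma^2$, and the corresponding limit when the number of gradient steps per update is bounded.

# Supplementary Materials

Appendix A collects notation and cited facts. Appendix B proves Theorems 1 and 2 from two geometric lemmas, which are proved in Appendix C. Appendix D proves Theorem 3, and Appendix E proves the propositions.

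## A Definitions and Notations

Write $\bar s=(s,\pi^\star(s))$ and $(vP)(s)=\sum_zv(z)P(s|z)$. Stationarity gives
$$(\mu^\varepsilon P)(s)=\frac{\mu^\varepsilon(\bar s)}{1-\varepsilon+\varepsilon/|\mathcal A|}. \tag{4}$$
With $F_t=F(W_t)$ and $w_{-1}=w_0$, define
$$\omega_t=\sum_{k\le t}\theta^{t-k}\mu^{\varepsilon_k},\qquad m_t=\min_z\omega_t(z),\qquad w_t=\frac{\omega_t}{m_t},\qquad e_t=\|F_t\|_{w_{t-1}}.$$
Since $w_t\ge1$, we have $\|F_t\|_\infty\le e_t$. In particular, $e_t<\Delta/2$ implies $\pi_t=\pi^\star$.

We use the following standard facts.

**(F1)** [16] In an o-minimal expansion of the real field, sets described by first-order formulas are definable, and definable families of nonempty sets have definable selections. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. For a definable family of maps of one variable, each domain splits into a uniformly bounded number of points and open intervals on which all coordinates are $C^1$ and monotone. Semi-algebraic sets form such a structure, and semi-algebraic functions of one variable grow at most polynomially.

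**(F2)** The real field with $\exp$ is o-minimal [17]. So is the real field with all real power functions. In the latter, a definable function that tends to zero as $x\downarrow0$ is $O(x^c)$ for some $c>0$ [18].

**(F3)** [19, Theorem 5.8] Let $f$ be locally Lipschitz and semi-algebraic, and let $W(\cdot)$ be absolutely continuous. For almost every $r$, we have $(f\circ W)'(r)=\langle g,W'(r)\rangle$ for all $g\in\partial f(W(r))$.

**(F4)** [20, Theorem 2.3.9] Every Clarke subgradient of $\frac12\|F(W)-Y\|_v^2$ equals $J^\top\operatorname{diag}(v)(F(W)-Y)$ for some $J\in\mathcal J(W)$.

**Termination of the inner loop.** Consider a flow $\dot W\in-\partial L_t(W)$ started at $W_t$. By (F3), the loss decreases at rate $|\dot W|^2$. Hence $\int|\dot W|^2\le L_t(W_t)$, and $|W(s)|\le|W_t|+\sqrt{sL_t(W_t)}$ at time $s$. If $\tau_t>0$ and (1) never held, then $|\dot W(s)|^2\ge c/(1+s)$ for some $c>0$ and almost all $s$. This contradicts integrability.

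## B Proof of Theorems 1 and 2

From now on, "good" refers to a given $\eta$ and the constant $\Gamma$ supplied by Lemma 1.

**Lemma 2 (A gap between bad radii).** *Let $x\mapsto v(x)$ be a curve of positive weights, definable in an o-minimal expansion of the real field. For each $\eta>0$, there are $\delta_0>0$ and a definable function $b(x)\ge0$, tending to zero as $x\downarrow0$, such that every radius in $(b(x),\delta_0]$ is good for $v(x)$ when $x$ is small.*

### B.1 Concentration

For each $k$, draw in advance an independent batch from $\mu^{\varepsilon_k}(z)P(s|z)$, and use it as $\mathcal D_k$ if $\pi_k=\pi^\star$. This does not change the law of the run. Let $\hat\mu_k(z,s)$ be the empirical frequencies of these batches, and put
$$\hat w_t(z,s)=m_t^{-1}\sum_{k\le t}\theta^{t-k}\hat\mu_k(z,s).$$

**Lemma 3.** *With probability at least $1-q$, for all $t,z,s$,*
$$|\hat w_t(z,s)-w_t(z)P(s|z)|\le\sigma\sqrt{w_t(z)}\,P(s|z). \tag{5}$$

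*Proof.* The case $\sigma=0$ is trivial. Otherwise, apply the multiplicative Chernoff bound with relative error $\sigma\sqrt{m(\varepsilon_k)/\mu^{\varepsilon_k}(z)}\le1$. It gives
$$|\hat\mu_k(z,s)-\mu^{\varepsilon_k}(z)P(s|z)|\le\sigma\sqrt{m(\varepsilon_k)\mu^{\varepsilon_k}(z)}\,P(s|z),$$
except with probability $2\exp(-N_k\sigma^2m(\varepsilon_k)p_{\min}/3)$. By Assumption 3, these probabilities sum to at most $q$. Now multiply by $\theta^{t-k}$ and sum over $k$. Cauchy–Schwarz and $\sum_k\theta^{t-k}m(\varepsilon_k)\le m_t$ give (5). ∎

We work on this event for the rest of Appendix B.

### B.2 One outer loop

Consider the following conditions at time $t$, for constants $\kappa_0,K,\delta_0$, a reference weight $v_t$ and a number $b_t\ge0$.

**(H1)** $\gamma^2(w_tP)(s)\le\kappa_0^2\,w_{t-1}(\bar s)$ for all $s$, and $w_t\le Kw_{t-1}$.

**(H2)** $K^{-1}v_t\le w_t\le Kv_t$, and every radius in $(b_t,\delta_0]$ is good for $v_t$.

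**Lemma 4.** *Suppose $\pi_k=\pi^\star$ for all $k\le t$. The constants below depend only on $\kappa_0$, $K$, the MDP and the network.*

*(a) Under (H1), $e_{t+1}\le C_1(e_t+\sigma)$.*

*(b) If $\kappa_0<1$, there are $\eta,\sigma_1,C_2>0$ and $\kappa<1$ such that (H1), (H2), $\sigma\le\sigma_1$ and $\sqrt K\,C_1(e_t+\sigma)\le\delta_0$ imply*
$$e_{t+1}\le\kappa e_t+C_2(b_t+\sigma).$$

*Proof.* Put $\hat w(z)=\sum_s\hat w_t(z,s)$ and $\hat P(s|z)=\hat w_t(z,s)/\hat w(z)$. From (5), $w_t\ge1$ and $\sigma\le\frac12$, we obtain
$$(1-\sigma)w_t\le\hat w\le(1+\sigma)w_t,\qquad|\hat P(s|z)-P(s|z)|\le\frac{4\sigma P(s|z)}{\sqrt{w_t(z)}}. \tag{6}$$
Up to an additive constant, $L_t(W)=\frac{m_t}2\|F(W)-Y\|_{\hat w}^2$, where
$$Y=\gamma\hat P(V_t-V^\star)+\gamma(\hat P-P)V^\star .$$
Since $\pi_t=\pi^\star$, we have $V_t(s)-V^\star(s)=F_t(\bar s)$. Jensen's inequality, (5) and (H1) give
$$\|\gamma\hat P(V_t-V^\star)\|_{\hat w}^2\le(1+\sigma)\gamma^2\sum_s(w_tP)(s)F_t(\bar s)^2\le(1+\sigma)\kappa_0^2e_t^2.$$
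By (6), the second term of $Y$ has squared norm at most $24|\mathcal Z|\|V^\star\|_\infty^2\sigma^2$. Therefore
$$\|Y\|_{\hat w}\le\sqrt{1+\sigma}\,\kappa_0e_t+C\sigma. \tag{7}$$
Let $a=\|F_{t+1}\|_{\hat w}$, so that $e_{t+1}\le a/\sqrt{1-\sigma}$.

(a) The loss does not increase, so $a\le\|F_t\|_{\hat w}+2\|Y\|_{\hat w}$. Combine this with $\|F_t\|_{\hat w}\le\sqrt{2K}e_t$ and (7).

(b) Let $r=\|F_{t+1}\|_{v_t}$. By (a), $r\le\sqrt Ke_{t+1}\le\delta_0$. If $r\le b_t$, then $e_{t+1}\le\sqrt Kb_t$, and we are done.

Otherwise $r$ is good, and we take $u$ as in (3). The norms $\|\cdot\|_{\hat w}$ and $\|\cdot\|_{v_t}$ differ by a factor of at most $\sqrt{2K}$. Thus $\|Ju-F_{t+1}\|_{\hat w}\le\eta'a$ for all $J\in\mathcal J(W_{t+1})$, where $\eta'=2K\eta$. By (1) and (F4), one such $J$ satisfies
$$\langle F_{t+1}-Y,Ju\rangle_{\hat w}\le\Gamma\tau_t/m_t\le C\Gamma\sigma^2,$$
where we used $m_t\ge m(\varepsilon_t)\ge\varepsilon_t^D/C$. Replacing $Ju$ by $F_{t+1}$ yields
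$$a^2\le a\|Y\|_{\hat w}+\eta'a\,(a+\|Y\|_{\hat w})+C\Gamma\sigma^2.$$
For $\eta'<1$, it follows that $a\le\frac{1+\eta'}{1-\eta'}\|Y\|_{\hat w}+C'\sigma$. Choose $\eta$ and $\sigma_1$ so that
$$\kappa:=\kappa_0\,\frac{1+\eta'}{1-\eta'}\sqrt{\frac{1+\sigma_1}{1-\sigma_1}}<1,$$
and apply (7). ∎

**Induction over $t$.** Choose $\delta_1\in(0,\Delta/2)$ with $2\sqrt KC_1\delta_1\le\delta_0$. Suppose that $\sigma\le\min\{\sigma_1,\delta_1\}$ and that $e_t\le\delta_1$ for all $t\le t_1$. Suppose also that, for all $t\ge t_1$, conditions (H1) and (H2) hold with $\kappa_0<1$, and
$$C_2(b_t+\sigma)\le(1-\kappa)\delta_1. \tag{8}$$
Then Lemma 4(b) gives $e_t\le\delta_1$ and $\pi_t=\pi^\star$ for all $t$. Moreover, for $t\ge t_1$,
$$\|F_t\|_\infty\le e_t\le\kappa^{t-t_1}\delta_1+C_2\sum_{k=t_1}^{t-1}\kappa^{t-1-k}b_k+\frac{C_2\sigma}{1-\kappa}. \tag{9}$$

### B.3 Proof of Theorem 1

Let $\Lambda_z=\max\{\lambda^{d(z)},\theta\}$ and $\Lambda=\max\{\lambda^D,\theta\}$. Put $j_z=1$ if $\lambda^{d(z)}=\theta$, and $j_z=0$ otherwise. Summing (2) shows that $\omega_t(z)/(t^{j_z}\Lambda_z^t)$ has a finite positive limit. So does $m_t/(t^j\Lambda^t)$, where $j=\min\{j_z:\Lambda_z=\Lambda\}$. Hence $w_t$ is within a constant factor of
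$$v_t(z)=t^{j_z-j}(\Lambda_z/\Lambda)^t,$$
and $w_t(z)/w_{t-1}(z)\to\Lambda_z/\Lambda$.

To check (H1), write
$$\frac{\gamma^2(w_tP)(s)}{w_{t-1}(\bar s)}=\gamma^2\cdot\frac{(\omega_tP)(s)}{\omega_t(\bar s)}\cdot\frac{w_t(\bar s)}{w_{t-1}(\bar s)}.$$

- If $\lambda^{d(\bar s)}>\theta$, each fixed batch has a vanishing share of $\omega_t(\bar s)$. By (4), the middle factor tends to one. The limit of the product is therefore at most $\gamma^2/\Lambda<1$.
- Otherwise $\Lambda_{\bar s}=\Lambda=\theta>0$, so the last factor tends to one. By (4), the upper limit of the product is at most $\gamma^2/(1-\varepsilon_0)<1$.

Thus (H1) holds for large $t$ with some $\kappa_0<1$ and $K$. Take $\eta$ from Lemma 4(b). In the variable $x=e^{-t}$, the curve $v_t$ is definable with $\exp$. Lemma 2 then gives (H2) for large $t$, with $b_t\to0$. Fix $t_1$ large and $\sigma_0$ small, so that (8) holds for $t\ge t_1$.

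At the finitely many times $t<t_1$, condition (H1) holds with larger constants, because all weights are positive. By Lemma 4(a), sufficiently small $\delta$ and $\sigma_0$ ensure that $e_t\le\delta_1$ for $t\le t_1$. Now (9) gives the claimed bound.

If $\theta\notin\{\lambda,\dots,\lambda^D\}$, all $j_z$ vanish, and the coordinates of $v_t$ are powers of $x$. By (F2), $b_t=O(e^{-ct})$, so $\zeta_t$ decays geometrically. ∎

### B.4 Proof of Theorem 2

By (2), $w_t(z)=c_z'\varepsilon_t^{d(z)-D}(1+O(\varepsilon_t))$. Since $\varepsilon_t\ge\lambda\varepsilon_{t-1}$, we have $w_t\le\lambda^{-D}(1+O(\bar\varepsilon))w_{t-1}$. Fix $\kappa_0^2\in(\gamma^2\lambda^{-D},1)$. By (4), condition (H1) holds at all times once $\bar\varepsilon$ is small.

Apply Lemma 2 and (F2) to the curve $v(\varepsilon)=(\varepsilon^{d(z)-D})_z$. After decreasing $\bar\varepsilon$ and $\sigma_0$, we obtain (H2) and (8) at all times, with $v_t=v(\varepsilon_t)$ and $b_t\le C\varepsilon_t^c$. None of these choices depends on the schedule.

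Since $e_0\le C\varepsilon_0^{-D/2}\|F_0\|_\infty\le C\delta$, inequality (9) holds with $t_1=0$ for small $\delta$. Finally, decrease $c$ until $\lambda^c>\kappa$. Then $\varepsilon_k\le\lambda^{k-t}\varepsilon_t$ bounds the sum in (9) by $C\varepsilon_t^c$. ∎

## C Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Fix $\eta$, and treat $\Gamma>1$ as a variable. The graph of $\mathcal J$ is semi-algebraic. Hence so is the set of triples $(\Gamma,v,r)$ for which $r$ is bad. On this set, select a semi-algebraic witness $W(\Gamma,v,r)$, that is, a point with $\|F(W)\|_v=r$ for which no $u$ satisfies (3). Put
$$G(\Gamma,v,r)=r^{-1}\operatorname{diag}(\sqrt v)\,F(W(\Gamma,v,r)),$$
which is a unit vector. By (F1), the bad radii split into at most $k$ points and open intervals on which all coordinates of $W$ and $G$ are $C^1$ and monotone in $r$. The number $k$ is independent of $(\Gamma,v)$.

Let $\ell=2|\mathcal Z|/\eta+1$ and $R=e^{k\ell+1}$. Suppose that the lemma fails for this $R$ and every $\Gamma$. Then, for every $\Gamma$, there are $v$ and an interval $I=[r_0,e^\ell r_0]$ of bad radii on which all these coordinates are $C^1$ and monotone. Select $(v,r_0)$ semi-algebraically in $\Gamma$. The function $B(\Gamma)=\max_{r\in I}|W|$ is then finite and semi-algebraic.

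For $r\in I$, try $u=rW'(r)$. By (F3), for almost every $r$ and all $J\in\mathcal J(W(r))$,
$$\operatorname{diag}(\sqrt v)\,(Ju-F(W(r)))=r(rG)'-rG=r^2G'.$$
Because (3) fails, either $r|G'|>\eta$ or $r|W'|>\Gamma(1+|W|)$. In both cases,
$$\frac1r\le\frac{|G'|}\eta+\frac{|W'|}{\Gamma(1+|W|)}.$$
By monotonicity, each coordinate satisfies $\int_I|G_z'|\le2$ and $\int_I|W_i'|/(1+|W_i|)\le2\log(1+B(\Gamma))$. Integration over $I$ therefore gives
$$\ell\le\frac{2|\mathcal Z|}\eta+\frac{2n}\Gamma\log(1+B(\Gamma)).$$
Hence $B(\Gamma)\ge e^{\Gamma/(2n)}-1$ for all $\Gamma>1$. A semi-algebraic function cannot grow exponentially, which is a contradiction. ∎

*Proof of Lemma 2.* The set of $(x,r)$ such that $r$ is bad for $v(x)$ is definable. For small $x$, its fibre has a fixed finite number of connected components, with definable endpoints $a_i(x)\le\tilde a_i(x)$. Lemma 1 gives $a_i>0$ and $\tilde a_i\le Ra_i$.

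Each $a_i$ has a limit in $[0,\infty]$ as $x\downarrow0$. Let $b$ be the maximum of those $\tilde a_i$ for which this limit is zero, with $b=0$ if there are none. Then $b\to0$. Take $\delta_0>0$ smaller than every nonzero limit. ∎

## D Proof of Theorem 3

**The MDP.** The states are $B$ and $s_0=A,s_1,\dots,s_{D-1}$. Action 1 has reward $0$, and action 2 has reward $-\frac12$. For $i<D-1$, action 2 moves $s_i$ to $s_{i+1}$. Every other pair moves to a uniform state in $\{A,B\}$. Thus $V^\star=0$, $Q^\star=r$, and Assumption 2 holds.

Put $z_*=(s_{D-1},2)$. Under the $\varepsilon$-greedy version of $\pi^\star$, the states $A$ and $B$ have a common probability $\nu\in[\frac13,\frac12]$, and $s_i$ has probability $\nu(\varepsilon/2)^i$. So the exploration depth is $D$, and
$$\mu^\varepsilon(A,1)=\mu^\varepsilon(B,1)\ge\tfrac16,\qquad\mu^\varepsilon(z_*)\le\varepsilon^D. \tag{10}$$

**The network.** Fix $0<h<\min\{1-\gamma,\,1-\gamma_1/\gamma\}$. The first two weights are $x,y$. With $g=\phi(1-h+hy)$, set
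$$Q(A,1)=x,\qquad Q(B,1)=xg,\qquad Q(z_*)=y-\tfrac12.$$
Every other value is a separate free weight. Then $Q^\star$ is realized with $x=y=0$, and near this point the network is polynomial with injective Jacobian. We allow any initialization with $x_0>0$ and $\max Q_0\le\frac12$.

**One update.** Let $Y=Y_t=\gamma(V_t(A)+V_t(B))/2$. Suppose that $Y>0$ and $\max Q_t\le\frac12$, so that $Y\le\gamma/2$. This holds at $t=0$, with $Y_0\ge\gamma x_0/2$. Let $\omega_A,\omega_B,\omega_*>0$ be the actual replay weights of the three pairs above, whatever the past policies were.

At a stationary point, the free values equal their targets, and so are at most $\gamma/2$. Up to a constant, the rest of $2L_t$ is
$$\omega_A(x-Y)^2+\omega_B(xg-Y)^2+\omega_*(y-Y)^2.$$
Stationarity in $x$ gives
$$x=Y\,\frac{\omega_A+\omega_Bg}{\omega_A+\omega_Bg^2}>0,\qquad xg-Y=\frac{Y\omega_A(g-1)}{\omega_A+\omega_Bg^2}. \tag{11}$$
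Stationarity in $y$ gives
$$\vartheta h\,\omega_Bx(xg-Y)+\omega_*(y-Y)=0$$
for some $\vartheta\in[0,1]$, with $\vartheta=1$ if $g>0$. If $y\le0$, the left side is negative by (11). Hence $y>0$, $g-1=h(y-1)$, and
$$H(y-1)+\omega_*(y-Y)=0,\qquad H=\frac{h^2Y^2\omega_A\omega_B(\omega_A+\omega_Bg)}{(\omega_A+\omega_Bg^2)^2}>0. \tag{12}$$
It follows that $Y<y<1$ and $1-h<g<1$. By (11), $Y\le x\le Y/(1-h)$.

Consequently, $Q_{t+1}(z_*)<\frac12$, and every other entry of $Q_{t+1}$ is at most
$$\frac{\gamma}{2(1-h)}=\frac12-c_0,\qquad\text{where }c_0>0.$$
Also, $Y_{t+1}\ge\gamma(x+xg)/2\ge\gamma(1-h)Y_t$. The hypotheses therefore persist for all $t$, and $Y_t\ge\frac\gamma2x_0\gamma_1^t$.

**Loss of the optimal policy.** If $\pi_t=\pi^\star$, then $\omega_A,\omega_B\ge\frac16$ by (10). Since $0<g<1$,
$$H\ge h^2Y_t^2\,\frac{\omega_A\omega_B}{\omega_A+\omega_B}\ge\frac{h^2Y_t^2}{12}.$$
By (12),
$$1-y\le\frac{\omega_*}{H}\le\frac{48\,\omega_*}{h^2\gamma^2x_0^2\gamma_1^{2t}}.$$
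Set $c=c_0h^2\gamma^2/49$. If $\omega_*\le cx_0^2\gamma_1^{2t}$, then $Q_{t+1}(z_*)>\frac12-c_0$, so $\pi_{t+1}$ selects action 2 at $s_{D-1}$.

For $\theta=0$ and $\pi_t=\pi^\star$, (10) gives $\omega_*\le\varepsilon_t^D$. This proves part 1.

For part 2, suppose that $\pi_t=\pi^\star$ for all large $t$. Then (10) gives $\omega_*=O(t\max\{\lambda^D,\theta\}^t)=o(\gamma_1^{2t})$. Hence $\pi_{t+1}\ne\pi^\star$ for large $t$, which is a contradiction. ∎

## E Proof of Propositions 1 and 2

*Proof of Proposition 1.* Let $\Pi_\varepsilon$ be the $\mu^\varepsilon$-orthogonal projection onto the range of $Q$, and let $(P^\star f)(z)=\sum_sP(s|z)f(\bar s)$. While $\pi_t=\pi^\star$, we have $F_{t+1}=T_{\varepsilon_t}F_t$, where $T_\varepsilon=\gamma\Pi_\varepsilon P^\star$. By (4) and Jensen's inequality, $T_\varepsilon$ has spectral radius at most $\gamma/\sqrt{1-\varepsilon}$.

The projections onto a fixed subspace, taken over all positive diagonal weights, are uniformly bounded [21]. Thus $T_\varepsilon$ is bounded and rational in $\varepsilon$, and it has a limit $T_0$ as $\varepsilon\downarrow0$. This limit has spectral radius at most $\gamma$. Choose a norm in which $T_0$ is a strict contraction. For small $\bar\varepsilon$, all $T_\varepsilon$ with $\varepsilon\le\bar\varepsilon$ contract this norm by a common factor $\kappa<1$. For small $\delta$, induction keeps $\|F_t\|_\infty<\Delta/2$ and gives the claim. ∎

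*Proof of Proposition 2.* Call $f-\operatorname{mean}(f)$ the centered part of $f\in\mathbb R^3$. The network represents exactly those pairs $(Q(\cdot,1),Q(\cdot,2))$ whose centered parts lie on a common line through the origin. Identify the centered plane with $\mathbb C$ by $\psi=1$ and $\chi=\mathrm i$, so that $\xi=e^{\mathrm ia}$. Let $f_t$ be the centered part of $Q_t(\cdot,1)$. Then $f_0=\alpha_1\xi$.

Suppose that all policies up to time $t$ are optimal, and that $f_t\ne0$ has argument in $[0,a]$. The replay weights $\omega_1,\omega_2$ of the two actions do not depend on the state. They satisfy $\omega_1\ge\frac16$ and $\omega_2=O(t\max\{\lambda,\theta\}^t)$. The centered targets are $y=\gamma Mf_t$ and $y+\xi$, and both have arguments in $[0,a]$.

A global minimizer matches the means of the targets. It projects their centered parts onto the line $E=\mathbb Re^{\mathrm i\beta}$ that minimizes
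$$\omega_1\operatorname{dist}(y,E)^2+\omega_2\operatorname{dist}(y+\xi,E)^2.$$
Since $2\operatorname{dist}(y,E)^2=|y|^2-\operatorname{Re}(y^2e^{-2\mathrm i\beta})$, this line is given by
$$2\beta=\arg\big(\omega_1y^2+\omega_2(y+\xi)^2\big)\in[0,2a].$$
Therefore $\arg f_{t+1}=\beta\in[0,a]$ and $|f_{t+1}|\ge\gamma(1-3p)(\cos a)|f_t|$. Moreover,
$$Q_{t+1}(\cdot,2)-Q_{t+1}(\cdot,1)=\Pi_E\xi-c, \tag{13}$$
where $\Pi_E$ is the orthogonal projection onto $E$. Comparing $E$ with the line through $y$ gives $\omega_1|y|^2\sin^2(\beta-\arg y)\le\omega_2$.

Suppose now that the policy is optimal at all times. The choice of $p$ and $a$ gives $\omega_2/|y|^2\to0$, so $\beta-\arg y\to0$. Hence
$$\tan\arg f_{t+1}=\frac{1-3p}{1-p}\tan\arg f_t+o(1).$$
It follows that $\arg f_t\to0$, and (13) converges to $\psi\cos a-c$.

If $c>1$, every entry of (13) is negative, because $|\Pi_E\xi|\le1$. By induction the policy does remain optimal, and part 1 follows. If $c<(\cos a)/\sqrt2$, the limit is positive at the first state. This contradicts optimality at all times, and part 2 follows. ∎
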